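# Linear Mode Connectivity via a Three-Dimensional Channel: Width Polynomial in the Depth Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained neural networks are conjectured to be joined by low-loss line segments once their neurons are suitably permuted. Depth appears to stand in the way. Averaging unaligned layers shrinks the activations exponentially, and the width bound of Ferbach et al. [6] is a tower of exponentials whose height is the depth. We show that, in the lazy training regime, width polynomial in the depth is enough. With high probability, $K$ lazily trained ReLU networks with $L$ hidden layers can be permuted so that, on $n$ given inputs, the predictions along all connecting segments are linear up to error $\epsilon$. The required width is polynomial in $K$, $L$, $n$ and $1/\epsilon$, and does not depend on the input dimension. Our permutations align only three directions per layer, and cancel the remaining error with a subset sum of neuron swaps. We also show that permuting only the last layers requires exponential width.

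## 1 Introduction

Averaging the weights of two independently trained networks usually gives a poor model, because the loss rises along the segment between them. When it does not rise, the networks are called *linearly mode connected* [7]. Entezari et al. [5] conjectured that this barrier can be removed by permuting hidden neurons, and matching algorithms often reduce it substantially [1, 14]. Sharma et al. [13] conjectured that, for wide networks, one permutation per network connects all pairs at once.

The evidence is much weaker for deep networks. Entezari et al. found that barriers grow quickly with depth. Jordan et al. [9] traced this to *variance collapse*, the decay of activations through the averaged network, and corrected it by rescaling neurons. Experiments cannot tell whether good permutations are absent or merely hard to find.

The known guarantees also deteriorate with depth. For one hidden layer at initialization, Entezari et al. obtain error $\epsilon$ at width about $\epsilon^{-(2d+4)}$, where $d$ is the input dimension. They leave the lazy, or neural tangent kernel, regime open. Ferbach et al. [6] treat trained two-layer mean-field networks, and deep networks with independent neurons. For deep Gaussian networks their widths obey $m_\ell\approx(1/\epsilon)^{m_{\ell-1}}$. They show that this rate is tight for matching the preactivations of a layer, but their lower bound does not apply to the barrier itself. This leaves the following question.

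> *Must the width grow exponentially with the depth for ReLU networks to be linearly connected modulo permutation?*

The difficulty is easy to locate. Averaging two unaligned layers halves the variance of the weights, so $L$ such layers shrink the signal by $2^{-L/2}$. Pairing each neuron with a nearly identical one prevents this, at a cost exponential in the number of directions on which the two must agree.

We ask them to agree on only three directions. These behave like the activations of one reference input and two of its derivatives. The first direction attracts every input. The coordinates of an input along the other two are multiplied at each layer by a *common* factor, and the product of these factors is only polynomially small. The ratio of the two coordinates therefore identifies the input all the way to the last hidden layer.

The interpolated network still computes the wrong function. However, disjoint swaps of neurons in the last hidden layer change its output additively. We choose a subset of swaps whose effects sum to the required correction, along the whole segment at once.

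**Our Contributions:** We answer the question in the negative for lazily trained networks on a finite set of inputs.

**Theorem 1 (informal).** *Width polynomial in the depth, the number of inputs, the number of networks and $1/\epsilon$ suffices to connect lazily trained ReLU networks simultaneously, with barrier at most $\epsilon$.*

We complement this by showing that alignments which leave too much of the network untouched cannot avoid the collapse.

**Theorem 2 (informal).** *Unless the width is exponential in the depth, the midpoint network is nearly zero whenever only the last tenth of the layers is permuted. At initialization, the same holds whenever less than a $c/\log h$ fraction of all neurons is moved, where $h$ is the width.*

The closest earlier result is that of Ferbach et al. [6]. We replace their tower by a polynomial and allow all layers to be trained. Their guarantee covers the population loss, whereas ours covers a given finite set, such as the training and test inputs.

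Several of our tools are borrowed. Using a subset sum of random elements in place of the nearest one is the technique that Pensia et al. [11] applied to pruning, building on Lueker [10]. We prove the vector version we need using random zonotopes [3] and randomized rounding [12]. Our stability lemma adapts the sparse perturbation argument of Allen-Zhu et al. [2].

**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $c,C$ for positive absolute constants that may change between occurrences. Standard concentration inequalities are used as in [15].

## 2 Preliminaries and Setup

A network with $L$ hidden layers of width $h$ has parameters $\theta=(W_1,\dots,W_L,a)$ and computes
$$f_\theta(x)=\langle a,\phi_L\rangle,\qquad \phi_\ell=\sigma(M_\ell\phi_{\ell-1}),\qquad M_\ell=\sqrt{2/h}\,W_\ell,\qquad \phi_0=x,$$
where $\sigma$ is the ReLU. An *initialization* $\vartheta$ has independent $N(0,1)$ entries. This is the He scaling.

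The inputs form a fixed set $X$ of $n\ge2$ unit vectors with $|\langle x,x'\rangle|\le1-\gamma$ for $x\ne x'$. Our only assumption on training is that $\|\theta-\vartheta\|\le R$, in the Euclidean norm on all parameters. For instance, in the analysis of [2], gradient descent and SGD reach small training loss with $R$ polynomial in $n$, $L$, $1/\gamma$ and $\log h$.

A *permutation* $\pi=(P_1,\dots,P_L)$ replaces $W_\ell$ by $P_\ell W_\ell P_{\ell-1}^\top$, with $P_0=I$, and replaces $a$ by $P_La$. It leaves $f_\theta$ unchanged. For a loss $\mathcal L$ averaged over $X$, the *barrier* between $\theta$ and $\theta'$ is
$$\sup_{t\in[0,1]}\ \mathcal L((1-t)\theta+t\theta')-(1-t)\mathcal L(\theta)-t\mathcal L(\theta').$$

For standard Gaussians $g,g'$ with correlation $\cos\alpha$, the arc-cosine formula [4] states that
$$2\,\mathbb E\,\sigma(g)\sigma(g')=\kappa(\cos\alpha):=\cos\alpha+\frac{\sin\alpha-\alpha\cos\alpha}{\pi}. \tag{1}$$
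The function $\kappa$ is increasing, and $\kappa(\rho)\ge\rho$. We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Hence its Taylor coefficients $\kappa_j$ are nonnegative, and $\kappa_j\ge cj^{-5/2}$ for even $j\ge2$.

## 3 Connectivity via a Three-Dimensional Channel

**Theorem 1.** *There are absolute constants $C_0,c>0$ with the following property. Let $K\ge2$, $R\ge1$, $\gamma,\epsilon\in(0,1)$ and*
$$h\ge\left(\frac{KLnR}{\gamma\epsilon}\right)^{C_0}.$$
*Let $\vartheta^1,\dots,\vartheta^K$ be independent initializations. With probability at least $1-h^{-c}$, for all $\theta^1,\dots,\theta^K$ with $\|\theta^p-\vartheta^p\|\le R$, there are permutations $\pi_1,\dots,\pi_K$ such that*
$$\left|f_{(1-t)\pi_p\theta^p+t\pi_q\theta^q}(x)-(1-t)f_{\theta^p}(x)-tf_{\theta^q}(x)\right|\le\epsilon \tag{2}$$
*for all $p,q\in[K]$, $t\in[0,1]$ and $x\in X$.*

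For every convex 1-Lipschitz loss, all barriers are then at most $\epsilon$. For the squared loss they are at most $2\epsilon\max_p\mathcal L(\theta^p)^{1/2}+\epsilon^2$.

**Remark 1.** The proof is constructive. Given the initializations, the trained weights and the unlabeled inputs, it solves polynomial-size assignment problems and linear programs, followed by randomized rounding.

**Remark 2.** For each pair $p<q$, we may add to the linear path in (2) any function that is $R$-Lipschitz in $t$ and vanishes at $t=0,1$. The proof is unchanged. Thus the permutations can prescribe the predictions along each segment.

We use the following conventions in the proofs.

- "poly" denotes a quantity at most $(KLnR\log h/(\gamma\epsilon))^C$, where $C$ does not depend on $C_0$.
- A quantity is *negligible* if it is at most $\mathrm{poly}\cdot h^{-c}$. We choose $C_0$ last, so negligible quantities are smaller than every $1/\mathrm{poly}$ that occurs.
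- An event is *overwhelming* if it fails with probability at most $e^{-c\log^2h}$. An intersection of $h^{O(1)}$ such events is overwhelming.
- $\Gamma=\{0,1/h,\dots,1\}$ is a grid of times.

It is convenient to make all matrices square. Restrict $W_1$ to the span of $X$ and append independent Gaussian columns, so that $X\subset\mathbb R^h$. Regard $\sqrt{2/h}\,a^\top$ as the first row of an $h\times h$ Gaussian matrix $M_{L+1}$. The added entries are not trained and do not affect $f$ on $X$. With overwhelming probability, all initial matrices $M_\ell$ have norm at most 3.

### 3.1 Single Layer: Aligning Three Directions

We first choose an orthonormal frame $U_0=(u,v^1,v^2)$ in the input space. Let $u$ be orthogonal to $X$. Choose $v^1,v^2$ in the span of $X$ so that the vectors $y(x)=(\langle x,v^1\rangle,\langle x,v^2\rangle)$ satisfy
$$|\det(y(x),y(x'))|\ge\frac{\sqrt\gamma}{4n^3}\qquad(x\ne x'). \tag{3}$$

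To see that this is possible, first take two standard Gaussian vectors in the span. Each determinant is then $\sqrt{1-\langle x,x'\rangle^2}\ge\sqrt\gamma$ times the determinant of a $2\times2$ Gaussian matrix, which has density $e^{-|s|}/2$. So all determinants have magnitude at least $\sqrt\gamma/n^2$ with probability at least $1/2$. Orthonormalization divides them by the area spanned by the two vectors, which is at most $4n$ with probability at least $3/4$.

For $1\le\ell<L$, draw an independent *template* $Z_\ell\in\mathbb R^{h\times3}$ with $N(0,2/h)$ entries. Zero out the rows whose first entry is negative, and apply Gram–Schmidt to the columns. Call the resulting frame $U_\ell$.

For each network $p$, using its initial matrices, choose successively
$$P^p_\ell\in\arg\min_P\ \big\|P\,M^p_\ell(P^p_{\ell-1})^\top U_{\ell-1}-Z_\ell\big\|_F\qquad(\ell<L).$$
For now, set $P^p_L=I$. A hat denotes the result of applying these permutations, and $\hat M^p_\ell$ always refers to initial weights. With $\Pi=U_{\ell-1}U_{\ell-1}^\top$ and $\Pi^\perp=I-\Pi$, define the *ideal* matrices
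$$Q^p_\ell=Z_\ell U_{\ell-1}^\top+\hat M^p_\ell\Pi^\perp\quad(\ell<L),\qquad Q^p_\ell=\hat M^p_\ell\quad(\ell=L,L+1).$$
For a pair $p\ne q$, put $Q_{\ell,t}=(1-t)Q^p_\ell+tQ^q_\ell$. Let $\mathcal F_\ell$ be generated by the templates and initial weights of layers up to $\ell$.

**Lemma 1 (Aligning a layer).** *Let $\ell<L$. With overwhelming probability, $\|\hat M^p_\ell-Q^p_\ell\|\le h^{-1/11}$. Moreover, $Q_{\ell,t}=G_\ell T_t$, where*
$$T_tz=\big(\Pi z,\ (1-t)\Pi^\perp z,\ t\,\Pi^\perp z\big). \tag{4}$$
*Given $\mathcal F_{\ell-1}$, the map $G_\ell$ has independent $N(0,\frac2hI)$ rows on $\operatorname{ran}\Pi\oplus\operatorname{ran}\Pi^\perp\oplus\operatorname{ran}\Pi^\perp$.*

*Proof.* Condition on $\mathcal F_{\ell-1}$. The matrices $B^p=M^p_\ell(P^p_{\ell-1})^\top$ are independent and Gaussian. The permutation $P^p_\ell$ depends only on $Z_\ell$ and $B^p\Pi$, which are independent of $B^p\Pi^\perp$. So permuting the rows of $B^p\Pi^\perp$ preserves its law and its independence from the other blocks. This proves the second claim with $G_\ell=[Z_\ell U_{\ell-1}^\top,\ \hat M^p_\ell\Pi^\perp,\ \hat M^q_\ell\Pi^\perp]$.

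After rescaling, the assignment problem matches two samples of $h$ standard Gaussian points in $\mathbb R^3$. Divide $[-\log h,\log h]^3$ into cubes of side about $h^{-1/10}$. With overwhelming probability, the cubes contain all points, and the two counts in each cube differ by at most $\sqrt h\log h$. Match within cubes, and match the remaining $O(h^{4/5}\log^4h)$ points arbitrarily. The mean squared distance is $O(h^{-1/5}\log^6h)$, which proves the first claim. ∎

### 3.2 Many Layers: The Channel at Infinite Width

Lemma 1 suggests the following limiting recursion. Take a Hilbert space with an orthonormal frame $(u,v^1,v^2)$, and define $T_t$ by (4), with $\Pi$ the projection onto the frame. We identify the frame with its image under $T_t$. On the target space of $T_t$, let $\mathsf G$ be a centered Gaussian process with $\mathbb E[\mathsf Gz\,\mathsf Gz']=\langle z,z'\rangle$.

The next Hilbert space is the $L^2$ space of this process. Its feature map and orthonormal frame are
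$$\mathcal Rz=\sqrt2\,\sigma(\mathsf Gz),\qquad (u_+,v^1_+,v^2_+)=\sqrt2\,\mathbf 1\{\mathsf Gu>0\}\,(\mathsf Gu,\mathsf Gv^1,\mathsf Gv^2).$$
Starting from $U_0$ and $\Phi_{0,t}(x)=x$, set $\Phi_{\ell,t}(x)=\mathcal R\,T_t\Phi_{\ell-1,t}(x)$. By (1), $\mathcal R$ preserves norms and does not decrease inner products, so it is 1-Lipschitz. Also $\|z\|/\sqrt2\le\|T_tz\|\le\|z\|$.

**Lemma 2 (The channel separates the inputs).** *For all $\ell<L$, all $t,t'\in[0,1]$ and all distinct $x,x'\in X$:*

*(a) $1/\mathrm{poly}\le\|\Phi_{\ell,t}(x)\|\le1$.*

*(b) $|\cos\angle(\Phi_{\ell,t}(x),\Phi_{\ell,t'}(x'))|\le1-1/\mathrm{poly}$.*

*(c) There are vectors $\dot\Phi_{\ell,t}(x)$ of norm at most $2L$ such that*
$$\|\Phi_{\ell,t'}(x)-\Phi_{\ell,t}(x)-(t'-t)\dot\Phi_{\ell,t}(x)\|\le\mathrm{poly}\cdot|t'-t|^{5/4}.$$

*Proof.* **Step 1: The first direction attracts.** Let $\alpha_\ell$ be the angle between $\Phi_{\ell,t}(x)$ and the first frame vector, so that $\alpha_0=\pi/2$. The map $T_t$ keeps the coordinate along $u$ and does not increase the norm. It therefore does not increase an angle in $[0,\pi/2]$. Since $u_+=\mathcal Ru$, equation (1) gives
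$$\cos\alpha_{\ell+1}\ge\kappa(\cos\alpha_\ell)\ge\cos\alpha_\ell+c\alpha_\ell^3.$$
Thus $(1-\cos\alpha_\ell)^{-1/2}$ grows by at least a constant per layer, and $\alpha_\ell\le\min\{\pi/2,\,C/(\ell+1)\}$. This is the same rate as in ordinary ReLU networks [8].

**Step 2: The other two coordinates scale together.** Let $\alpha=\angle(z,u)$. The variable $\mathsf Gv^i$ is independent of $\mathsf Gu$, so Gaussian integration by parts gives
$$\langle\mathcal Rz,v^i_+\rangle=2\langle z,v^i\rangle\,\mathbb P(\mathsf Gz>0,\ \mathsf Gu>0)=(1-\alpha/\pi)\langle z,v^i\rangle.$$
The map $T_t$ preserves both coordinates. Hence the coordinates of $\Phi_{\ell,t}(x)$ along the last two frame vectors equal $\lambda\,y(x)$, for a scalar
$$\lambda\ge\prod_{r<\ell}(1-\alpha_r/\pi)\ge(2L)^{-C}.$$

**Step 3: Separation.** All features have norm at most 1, and orthogonal projection does not increase areas. By Step 2 and (3), the parallelogram spanned by $\Phi_{\ell,t}(x)$ and $\Phi_{\ell,t'}(x')$ has area at least $1/\mathrm{poly}$. This proves (a) and (b).

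**Step 4: Smoothness.** The map $T_t$ is affine in $t$, with $\|\dot T\|\le\sqrt2$. So $\Phi_{\ell,t}$ is $\sqrt2\ell$-Lipschitz in $t$.

For $z\ne0$, the linear map $\mathcal R'_zw=\sqrt2\,\mathbf 1\{\mathsf Gz>0\}\mathsf Gw$ is an isometry, by the symmetry $\mathsf G\mapsto-\mathsf G$. The signs of $\mathsf Gz$ and $\mathsf G(z+w)$ differ with probability $\angle(z,z+w)/\pi\le\|w\|/\|z\|$. Cauchy–Schwarz then gives
$$\|\mathcal R(z+w)-\mathcal Rz-\mathcal R'_zw\|\le C\|w\|^{5/4}\|z\|^{-1/4}.$$
Put $\dot\Phi_{0,t}=0$ and $\dot\Phi_{\ell,t}=\mathcal R'_z(\dot T\Phi_{\ell-1,t}+T_t\dot\Phi_{\ell-1,t})$, where $z=T_t\Phi_{\ell-1,t}$. Then $\|\dot\Phi_{\ell,t}\|\le\sqrt2\ell$. The remainder from layer $\ell-1$ passes through the contraction $\mathcal R'_zT_t$. Layer $\ell$ adds at most $2L|t'-t|^2+\mathrm{poly}\cdot|t'-t|^{5/4}$ to it. Summing over the layers proves (c). ∎

### 3.3 Last Layer: Swaps Add Up

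Let $N=\lfloor h^{3/4}\rfloor$. Give each network its own block of $N$ pairs of positions in layer $L$, with all $2KN$ positions distinct. A network may swap its two neurons in any pair of its own block.

Fix $p\ne q$. For $z=(t,x)$, let $\psi_z$ be the feature vector at layer $L-1$ of the network $(1-t)\hat\vartheta^p+t\hat\vartheta^q$. A neuron $\eta=(a,w)$ of layer $L$ consists of an output weight and a row of $W_L$. Two neurons in the same position contribute $\sqrt{2/h}\,Y_z(\eta,\eta')$ to the interpolated output, where
$$Y_z(\eta,\eta')=((1-t)a+ta')\ \sigma\big(\langle(1-t)w+tw',\psi_z\rangle\big).$$
Suppose the $i$-th pair in the block of $q$ holds the initial neurons $\eta_1,\eta_2$ of network $p$ and $\eta'_1,\eta'_2$ of network $q$. Swapping it changes the output by $\sqrt{2/h}\,V_i^{pq}(z)$, where
$$V^{pq}_i(z)=Y_z(\eta_1,\eta'_2)+Y_z(\eta_2,\eta'_1)-Y_z(\eta_1,\eta'_1)-Y_z(\eta_2,\eta'_2). \tag{5}$$
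Given $\mathcal F_{L-1}$, these random functions are i.i.d. in $i$ and symmetric.

**Proof Sketch of Theorem 1.** Lemma 2 persists at finite width because the errors of the layers add rather than multiply. A stability argument then shows that the error remaining after alignment varies slowly in $t$, even after training. Since the inputs remain separated, the covariance of (5) dominates a kernel made of narrow bumps in $(t,x)$. These bumps represent the error at polynomial cost, and a subset of the swaps realizes that representation. Appendix A gives the full proof.

## 4 Lower Bound by Counting Permutations

The alignment of the early layers cannot be dispensed with.

**Theorem 2.** *Under the assumptions of Theorem 1 with $K=2$, the following holds with probability at least $1-h^{-c}$. The bound*
$$\max_{x\in X}\big|f_{(\theta^1+\pi\theta^2)/2}(x)\big|\le6\sqrt h\,2^{-L/4}$$
*is valid in both of these cases:*

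*(i) $\|\theta^p-\vartheta^p\|\le R$ for $p=1,2$, and $\pi$ acts only on the last $\lfloor L/10\rfloor$ hidden layers.*

*(ii) $\theta^p=\vartheta^p$ for $p=1,2$, and $\pi$ moves at most $chL/\log h$ neurons in total.*

**Remark 3.** Suppose that both networks fit labels in $\{\pm1\}$ and that $h=o(2^{L/2})$. Every permutation in case (i) then has squared-loss barrier at least $1-o(1)$. For the same networks, Theorem 1 gives a permutation with barrier at most $\epsilon^2$.

**Proof Sketch.** For a fixed permutation, each averaged layer halves the squared norm of the features. A few final layers cannot undo this loss. Avoiding it has probability $e^{-chL}$, which permits a union bound over the permutations in (ii). See Appendix B.

## 5 Discussion

For lazily trained ReLU networks on a finite set of inputs, variance collapse does not force exponential width. A suitable permutation avoids it without any rescaling. The construction makes no attempt to match the learned features. By Remark 2, a low barrier found by a data-dependent search therefore need not indicate similar representations.

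We have not optimized the exponent $C_0$, and it is large. Our theorem does not cover the population loss, the feature-learning regime, or one alignment rule for all solutions at once. It would be interesting to know whether aligning a few directions also helps to merge deep networks of practical width.

## A Proof of the Upper Bound

Until Section A.5, we fix a pair $p\ne q$.

### A.1 Passing to finite width

Let $\phi_{\ell,t}(x)$ denote the features of the ideal network $(Q_{\ell,t})_\ell$.

**Lemma 3.** *With overwhelming probability, for all $\ell<L$, $t,t'\in\Gamma$ and $x,x'\in X$,*
$$|\langle\phi_{\ell,t}(x),\phi_{\ell,t'}(x')\rangle-\langle\Phi_{\ell,t}(x),\Phi_{\ell,t'}(x')\rangle|\le CLh^{-1/5}.$$

*Proof.* Fix $t,t',x,x'$. A *configuration* consists of an orthonormal frame and two vectors. To compare two configurations, embed them by linear isometries in one Hilbert space so that their frames coincide, and take the larger distance between corresponding vectors. Their *distance* is the infimum over such embeddings. It satisfies the triangle inequality, by gluing along the middle configuration.

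One step of the limiting recursion does not increase this distance. Indeed, we can use the same $\mathsf G$ for both configurations. The new frames then coincide, and $T_t$, $T_{t'}$ and $\mathcal R$ are 1-Lipschitz.

Now start from the finite configuration at layer $\ell-1$, whose vectors have norm at most 2 by induction. Compare one finite step with one limiting step. By Lemma 1, before Gram–Schmidt, each inner product among the five finite vectors is an average of $h$ independent subexponential variables. Its mean is the corresponding limiting inner product. By Bernstein's inequality, the two differ by $O(h^{-1/2}\log h)$ with overwhelming probability. Gram–Schmidt moves the frame by the same order.

Thus the frame coordinates of the two vectors agree to this order, and so do the $2\times2$ Gram matrices of their orthogonal parts. Represent the orthogonal parts by the columns of the square roots of these matrices. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices, the two configurations are at distance at most $h^{-1/5}$.

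By the triangle inequality, the distance after $\ell$ layers is at most $\ell h^{-1/5}$. A union bound completes the proof. ∎

### A.2 Stability under perturbations

Gradients are taken with respect to $\theta$, with the convention $\sigma'(0)=0$. Along a segment in parameter space, the chain rule holds almost everywhere under this convention.

**Lemma 4.** *Let $Q_1,\dots,Q_{L+1}$ be adapted to a filtration. Suppose that, given the past, the rows of $Q_\ell$ are i.i.d. centered Gaussians with covariance between $I/h$ and $2I/h$. Fix a unit input whose features satisfy $\|\phi_\ell\|\ge1/\mathrm{poly}$ for $\ell<L$ with overwhelming probability. Let $\mathcal B(\omega)$ be the set of networks with $\max_\ell\|\tilde Q_\ell-Q_\ell\|\le\omega$.*

*There is $\omega_0=1/\mathrm{poly}$ such that, with overwhelming probability:*

*(a) On $\mathcal B(\omega_0)$, all features are bounded by* poly *and are* poly*-Lipschitz in the operator norms of the matrices.*

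*(b) $\|\nabla f\|\le\mathrm{poly}$. For $h^{-1/2}\le\omega\le\omega_0$, the gradient of every network in $\mathcal B(\omega)$ is within $\mathrm{poly}\cdot\omega^{1/3}$ of $\nabla f$.*

*Proof.* Put $g_\ell=Q_\ell\phi_{\ell-1}$ and $D_\ell=\operatorname{diag}\mathbf 1\{g_\ell>0\}$. For $0\le m<\ell\le L+1$, let
$$J_{\ell,m}=Q_\ell D_{\ell-1}Q_{\ell-1}\cdots D_{m+1}Q_{m+1}.$$

**Step 1: Small submatrices.** Let $1\le s\le s_0:=\lfloor h/(L\log h)^2\rfloor$. Fix unit vectors $y,z$, and put $z_m=z$ and $z_r=D_rQ_rz_{r-1}$. By symmetry of the Gaussian rows, the conditional mean of $\|z_r\|^2$ is at most $\|z_{r-1}\|^2$. Bernstein's inequality gives $\|z_r\|\le(1+1/L)\|z_{r-1}\|$, except with probability $e^{-ch/L^2}$.

When these bounds hold for $r<\ell$, the variable $y^\top Q_\ell z_{\ell-1}$ is conditionally Gaussian with variance at most $C/h$. Therefore
$$\mathbb P\left(|y^\top J_{\ell,m}z|>C\sqrt{s/h}\,\log h\right)\le Le^{-ch/L^2}+2e^{-s\log^2h}.$$
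Take a union bound over $1/4$-nets on all pairs of supports of size $s$. These contain at most $(9h)^{2s}$ pairs $(y,z)$. With overwhelming probability, for all $s\le s_0$, every $s\times s$ submatrix of every $J_{\ell,m}$ has norm at most
$$\zeta(s):=C\sqrt{s/h}\,\log h.$$
Partitioning into blocks of size at most $s_0$ gives $\|J_{\ell,m}\|\le A$, where $1\le A\le\mathrm{poly}$. In particular, $\|\phi_\ell\|\le A$.

**Step 2: Perturbed products.** Let $\tilde Q_r=Q_r+E_r$ with $\|E_r\|\le\omega$. Let $\tilde D_r$ be any diagonal matrices with entries in $[0,1]$ that differ from $D_r$ in at most $s$ places. Define $\tilde J$ from these matrices. Telescoping gives
$$\tilde J_{\ell,m}-J_{\ell,m}=\sum_{r=m+1}^{\ell}(J_{\ell,r}D_r)\,E_r\,(\tilde D_{r-1}\tilde J_{r-1,m})+\sum_{r=m+1}^{\ell-1}J_{\ell,r}(\tilde D_r-D_r)\tilde J_{r,m}.$$
In the first sum, the left bracket is $I$ when $r=\ell$, and the right bracket is $I$ when $r=m+1$.

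Let $\chi$ be the maximum of 1 and all the norms $\|\tilde J_{\ell,m}\|$. Let $\chi'$ be the largest norm of a submatrix formed by $s$ rows of some $\tilde J_{\ell,m}$. Then
$$\chi'\le A+2LA\omega\chi+L\zeta(s)\chi',\qquad \chi\le A+2LA\omega\chi+LA\chi'.$$
If $L\zeta(s)\le1/2$ and $\omega\le1/(12L^2A^2)$, it follows that
$$\chi\le6LA^2,\qquad \|e_1^\top(\tilde J_{L+1,m}-J_{L+1,m})\|\le\mathrm{poly}\cdot(\omega+\zeta(s)). \tag{6}$$
The bound on $\tilde J_{\ell,m}$ uses only the matrices $\tilde D_r$ with $r<\ell$.

**Step 3: Few activations change.** The coordinates of $\sqrt h\,g_\ell$ are conditionally i.i.d., with density at most poly. By the Dvoretzky–Kiefer–Wolfowitz inequality, with overwhelming probability,
$$\#\{i:|g_{\ell,i}|\le\beta/\sqrt h\}\le\mathrm{poly}\cdot\beta h+\sqrt h\log h\qquad\text{for all }\beta>0,\ \ell\le L.$$
For a network in $\mathcal B(\omega)$ we have
$$\tilde g_\ell-g_\ell=\tilde Q_\ell D'_{\ell-1}(\tilde g_{\ell-1}-g_{\ell-1})+E_\ell\phi_{\ell-1},$$
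where the first term is absent for $\ell=1$. The diagonal matrix $D'_{\ell-1}$ consists of difference quotients of $\sigma$, and equals $D_{\ell-1}$ wherever the activation is unchanged.

Suppose that at most $s$ activations change in each earlier layer. Then (6) gives $\|\tilde g_\ell-g_\ell\|\le6L^2A^3\omega$. Taking $\beta=\omega^{2/3}$, the number of changes in layer $\ell$ is at most
$$\mathrm{poly}\cdot\beta h+\sqrt h\log h+(6L^2A^3\omega)^2h/\beta^2\le\mathrm{poly}\cdot\omega^{2/3}h.$$
This bound does not involve $s$, so we take it, rounded up, as the definition of $s$. For a suitable $\omega_0=1/\mathrm{poly}$, we have $s\le s_0$ and the conditions of Step 2 hold. The induction therefore closes, and $\zeta(s)\le\mathrm{poly}\cdot\omega^{1/3}$.

**Step 4: Conclusion.** Apply (6) with the actual activation matrices of the perturbed network. It bounds the features and their derivatives throughout the convex set $\mathcal B(\omega_0)$, which proves (a).

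For (b), note that
$$\nabla_af=\phi_L,\qquad \nabla_{W_\ell}f=(D_\ell J_{L+1,\ell}^\top e_1)\,\phi_{\ell-1}^\top.$$
The claim follows from (a), from (6), and from $\|(\tilde D_\ell-D_\ell)J_{L+1,\ell}^\top e_1\|\le\zeta(s)$. ∎

By Lemmas 1–3, Lemma 4 applies to the ideal network at every $(t,x)\in\Gamma\times X$. The aligned initial network lies in $\mathcal B(h^{-1/11})$. Write $\Phi_z=\Phi_{L-1,t}(x)$ for $z=(t,x)$. We conclude that, with overwhelming probability,
$$\max_{z,z'\in\Gamma\times X}|\langle\psi_z,\psi_{z'}\rangle-\langle\Phi_z,\Phi_{z'}\rangle|\quad\text{is negligible.} \tag{7}$$
This event belongs to $\mathcal F_{L-1}$.

### A.3 The error after alignment

Put $\hat\theta_t=(1-t)\hat\theta^p+t\hat\theta^q$, and define $\hat\vartheta_t$ likewise. The swaps must supply the correction
$$r^{pq}(t,x)=(1-t)f_{\theta^p}(x)+tf_{\theta^q}(x)-f_{\hat\theta_t}(x),$$
which vanishes at $t=0$ and $t=1$.

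**Lemma 5.** *With overwhelming probability, for all admissible $\theta^p,\theta^q$, all $t,t'\in\Gamma$ and all $x\in X$, we have $|f_{\hat\theta_t}(x)|\le\mathrm{poly}$ and*
$$|r^{pq}(t,x)-r^{pq}(t',x)|\le\mathrm{poly}\cdot\big(|t-t'|^{1/3}+h^{-1/33}\big). \tag{8}$$

*Proof.* Put $\omega=6|t-t'|+2h^{-1/11}$, and first suppose that $\omega\le\omega_0$. The networks $\hat\vartheta_t$, $\hat\vartheta_{t'}$, $\hat\theta_t$ and $\hat\theta_{t'}$ all lie in the ball $\mathcal B(\omega)$ around the ideal network at time $t$.

The initial output weights are independent of $\mathcal F_L$. Given $\mathcal F_L$, the variables $f_{\hat\vartheta_t}(x)$ and $f_{\hat\vartheta_t}(x)-f_{\hat\vartheta_{t'}}(x)$ are therefore centered Gaussians. With overwhelming probability, each is at most $\log h$ times its conditional standard deviation in magnitude. By Lemma 4(a), they are bounded by poly and $\mathrm{poly}\cdot\omega$, respectively.

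Let $\Delta_t=\hat\theta_t-\hat\vartheta_t$, so that $\|\Delta_t\|\le R$ and $\|\Delta_t-\Delta_{t'}\|\le2R|t-t'|$. Let $\nabla$ be the gradient of the ideal network at time $t$. Integrating Lemma 4(b) along a segment gives, for both $\tau=t$ and $\tau=t'$,
$$|f_{\hat\theta_\tau}(x)-f_{\hat\vartheta_\tau}(x)-\langle\nabla,\Delta_\tau\rangle|\le\mathrm{poly}\cdot\omega^{1/3}.$$
Hence $|f_{\hat\theta_t}(x)|\le\mathrm{poly}$ and $|f_{\hat\theta_t}(x)-f_{\hat\theta_{t'}}(x)|\le\mathrm{poly}\cdot\omega^{1/3}$. This gives (8). If $\omega>\omega_0$, then $|t-t'|\ge1/\mathrm{poly}$, and (8) follows from boundedness. ∎

### A.4 Representing the error

**Lemma 6.** *Condition on $\mathcal F_{L-1}$ and assume (7). Let $\Sigma$ be the covariance matrix of $V^{pq}_1$ on $\Gamma\times X$. If $r$ vanishes at $t=0,1$ and satisfies (8), then there is $r'$ with*
$$\|r-r'\|_\infty\le\epsilon/3\qquad\text{and}\qquad|\langle\nu,r'\rangle|\le\mathrm{poly}\cdot(\nu^\top\Sigma\nu)^{1/2}\quad\text{for all }\nu.$$

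*Proof.* **Step 1: The covariance.** Let $b_t\in\mathbb R^2$ be the unit vector in direction $(1-t,t)$. Its angle increases with speed between 1 and 2. For $z=(t,x)$ and $z'=(t',x')$, define
$$c_i=b_{t,i}\,b_{t',i},\qquad\rho=\cos\angle(\psi_z,\psi_{z'}),\qquad m_z=((1-t)^2+t^2)\|\psi_z\|.$$
Consider a term $Y_z$ and a term $Y_{z'}$ from (5). By (1), their product has mean $\frac12m_zm_{z'}\,\lambda\,\kappa(\lambda\rho)$. Here $\lambda$ equals $c_1+c_2$, $c_1$, $c_2$ or $0$, according to whether the terms share both neurons, only the first, only the second, or neither. Summing the sixteen products gives
$$\Sigma_{zz'}=2m_zm_{z'}\sum_{j\ge1}\kappa_jH_j(z,z'),\qquad H_j=\big[(c_1+c_2)^{j+1}-c_1^{j+1}-c_2^{j+1}\big]\rho^j.$$
By the binomial formula and the Schur product theorem, every $H_j$ is positive semidefinite. Its diagonal entries are at most 1.

Suppose that $r'(z)=m_z\sum_{z'}H_j(z,z')\mu(z')$ for an even $j$. Cauchy–Schwarz for the form $H_j$ gives
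$$|\langle\nu,r'\rangle|\le Cj^{5/4}\|\mu\|_1\,(\nu^\top\Sigma\nu)^{1/2}.$$
It thus suffices to approximate $r$ in this form with $j$ and $\|\mu\|_1$ at most poly.

For such $j$ and $\mu$, replacing $\psi$ by $\Phi$ changes $r'$ negligibly, by (7) and Lemma 2(a). The resulting kernel is poly-Lipschitz in $t'$. We may therefore take $\mu$ to be a signed measure on $[0,1]\times X$, and afterwards move its mass to $\Gamma$ at negligible cost. From now on, $m$ and $H_j$ are defined using $\Phi$.

**Step 2: Smoothing the target.** Interpolate $r$ linearly on a subgrid of $\Gamma$ with spacings between $\tau$ and $3\tau$, after setting its values at the first two and last two nodes to zero. For a suitable $\tau=1/\mathrm{poly}$, (8) shows that the result $\bar r$ is within $\epsilon/10$ of $r$. The function $g=\bar r/m$ is bounded by poly, is poly-Lipschitz in $t$, and vanishes outside $[\tau,1-\tau]$.

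**Step 3: Gaussian bumps.** Fix $x$ and put $\xi_t=b_t\otimes\Phi_{(t,x)}/\|\Phi_{(t,x)}\|$. By Lemma 2(a) and (c),
$$\|\xi_{t'}-\xi_t-(t'-t)\dot\xi_t\|\le\mathrm{poly}\cdot|t'-t|^{5/4}.$$
The speed $s(t,x)=\|\dot\xi_t\|$ is at most poly. It is at least $\|\dot b_t\|\ge1$, because $\dot b_t\perp b_t$. Using the expansion at both $t$ and $t'$ shows that $s$ is $1/4$-Hölder in $t$ with constant poly.

For $x'=x$, the leading term of $H_j$ is $\langle b_t,b_{t'}\rangle\langle\xi_t,\xi_{t'}\rangle^j$. Its magnitude is at most $\langle b_t,b_{t'}\rangle^j\le e^{-j(t-t')^2/2}$. In the rest of the proof, the factors written poly do not depend on $j$.

Suppose $|t-t'|\le j^{-1/2}\log j$, and $j$ exceeds a suitable poly. The identity $\langle\xi_t,\xi_{t'}\rangle=1-\frac12\|\xi_t-\xi_{t'}\|^2$ shows that the leading term equals
$$e^{-j\,s(t,x)^2(t-t')^2/2}\left(1+O(\mathrm{poly}\cdot j^{-1/8}\log^3j)\right).$$

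**Step 4: Summing the bumps.** Choose
$$\mu(dt',x')=\sqrt{j/(2\pi)}\ g(t',x')\,s(t',x')\,dt',$$
so that $\|\mu\|_1\le\mathrm{poly}\cdot\sqrt j$. The product $gs$, extended by zero, is $1/4$-Hölder on $\mathbb R$ with constant poly. By Step 3, the leading term with $x'=x$ integrates to $g(t,x)+O(\mathrm{poly}\cdot j^{-1/10})$, uniformly in $t$.

On the support of $\mu$ we have $0\le c_1,c_2\le\cos\tau$. For $x'\ne x$, Lemma 2(b) gives $|\rho|\le1-1/\mathrm{poly}$. All other terms therefore contribute at most $\mathrm{poly}\cdot\sqrt j\,e^{-j/\mathrm{poly}}$. A sufficiently large even $j\le\mathrm{poly}$ makes the total error at most $\epsilon/10$. Multiplying by $m_z\le1$ completes the proof. ∎

### A.5 Proof of Theorem 1

We work on the intersection of the preceding overwhelming events over all pairs. None of these events depends on the trained weights.

**Step 1: Choosing the swaps.** Condition on $\mathcal F_{L-1}$, subject to (7), and fix $q$. Let $V_i$ list the values $V^{pq}_i(z)$ for all $p\ne q$ and $z\in\Gamma\times X$. These vectors are i.i.d. and have at most $h^2$ coordinates. Each coordinate has subexponential norm at most $C$, because $\|\psi_z\|\le2$.

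Exchanging the two neurons of network $q$ negates $V_i$, so $V_i$ is symmetric. Exchanging the two neurons of network $p$ negates only the coordinates indexed by $p$. The covariance of $V_i$ is therefore block diagonal in $p$.

Take as target the approximation of $r^{pq}$ from Lemma 6 when $p<q$, and zero when $p>q$. By Cauchy–Schwarz over the blocks, this target satisfies the hypothesis of Lemma 7 in Appendix C with $B\le\mathrm{poly}$. That lemma holds for all such targets at once. Outside an event of probability $2Kh^{-1/16}$, each $q$ thus has a set $S_q$ of swaps that meets its target with negligible error.

**Step 2: Using the trained weights.** Let $\tilde V_i^{pq}$ be (5) computed with the trained weights and features. By Lemma 4(a), training moves $\psi_z$ by at most $\mathrm{poly}/\sqrt h$.

Consider the two arrangements in which none, or all, of the pairs in the block of $q$ are swapped. In each, the interpolated matrix $W_L$ has norm $O(\sqrt h)$. So training moves the vectors $W_L\psi_z$ and $a$ by at most poly in Euclidean norm. With overwhelming probability, their initial entries are at most $\log h$ in magnitude. Hence the vector of contributions $Y_z$ also moves by at most poly. By Cauchy–Schwarz,
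$$\sqrt{2/h}\,\sum_{i=1}^N|\tilde V^{pq}_i(z)-V^{pq}_i(z)|\le\mathrm{poly}\cdot\sqrt{N/h},$$
which is negligible.

**Step 3: Combining the blocks.** Let $\pi_q$ consist of the alignment of Section 3.1 followed by the swaps in $S_q$. For $p<q$, the segment from $p$ to $q$ is affected only by $S_p$ and $S_q$. Their effects add, because they involve disjoint positions. Up to negligible errors, $S_p$ contributes zero and $S_q$ contributes $r^{pq}$ to within $\epsilon/3$. So (2) holds on $\Gamma$ with error at most $\epsilon/2$.

**Step 4: Between grid points.** The swaps do not alter the features at layer $L-1$, which are poly-Lipschitz in $t$ by Lemma 4(a). At both endpoints, $\|M_L\|\le4$ and $\|a\|\le2\sqrt h$. The left side of (2) is therefore $\mathrm{poly}\cdot\sqrt h$-Lipschitz in $t$. Passing from $\Gamma$ to $[0,1]$ adds at most $\mathrm{poly}/\sqrt h$, and the theorem follows. ∎

## B Proof of the Lower Bound

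**Case (i).** Let $m=\lfloor L/10\rfloor$. At initialization, the matrices $(M^1_\ell+M^2_\ell)/\sqrt2$ have independent $N(0,2/h)$ entries. By Bernstein's inequality, the features of this network have norms in $[1/2,2]$ with overwhelming probability, so Lemma 4 applies. Training moves each matrix by at most $2R/\sqrt h$. The trained features therefore have norm at most 3.

The permutation does not affect the first $L-m$ matrices. By homogeneity, the midpoint's features at layer $L-m$ have norm at most $3\cdot2^{-(L-m)/2}$. Each later matrix has norm at most 4, and the output vector has norm at most $2\sqrt h$. The output is thus bounded by $6\sqrt h\,2^{5m/2-L/2}\le6\sqrt h\,2^{-L/4}$.

**Case (ii).** Fix $\pi$ and $x$. The midpoint's matrices have independent $N(0,1/h)$ entries. Hence $\|\phi_L\|^2$ has the law of
$$\prod_{\ell=1}^L\Big(\frac1h\sum_{i=1}^h\sigma(g_{\ell i})^2\Big)\le\Big(\frac1{hL}\sum_{\ell,i}\sigma(g_{\ell i})^2\Big)^L,$$
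where the $g_{\ell i}$ are independent standard Gaussians. The average on the right has mean $1/2$, and exceeds $0.6$ with probability at most $e^{-c'hL}$.

A moved neuron is specified by its layer, source and destination. So at most $(Lh^2+1)^s\le h^{4s}$ permutations move at most $s$ neurons. For $s\le chL/\log h$ and $c$ small enough, a union bound over these permutations and over $X$ succeeds. All their outputs are then bounded by $2\sqrt h\,(0.6)^{L/2}\le2\sqrt h\,2^{-L/4}$. ∎

## C A Vector Subset Sum Lemma

**Lemma 7.** *Let $N=\lfloor h^{3/4}\rfloor$. Let $V_1,\dots,V_N$ be i.i.d. symmetric random vectors with covariance $\Sigma$ and at most $h^2$ coordinates, each of subexponential norm at most $C$. With probability at least $1-2h^{-1/16}$, the following holds for all $B\ge1$ and all vectors $r$. If $|\langle\nu,r\rangle|\le B(\nu^\top\Sigma\nu)^{1/2}$ for every $\nu$, then some $S\subseteq[N]$ satisfies*
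$$\Big\|r-\sqrt{2/h}\sum_{i\in S}V_i\Big\|_\infty\le CB^{3/2}h^{-1/16}\log h.$$

*Proof.* **Step 1: Fractional sums.** Let $\mathcal Z=\{\sqrt{2/h}\sum_i\lambda_iV_i:\lambda\in[0,1]^N\}$. By convex duality,
$$\operatorname{dist}_\infty(r,\mathcal Z)=\max_{\|\nu\|_1\le1}\Big(\langle\nu,r\rangle-\sqrt{2/h}\sum_i\sigma(\langle\nu,V_i\rangle)\Big). \tag{9}$$
Symmetrization, the contraction inequality and Bernstein's inequality give
$$\mathbb E\sup_{\|\nu\|_1\le1}\Big|\sum_i\big(\sigma(\langle\nu,V_i\rangle)-\mathbb E\,\sigma(\langle\nu,V_i\rangle)\big)\Big|\le4\,\mathbb E\Big\|\sum_iV_i\Big\|_\infty\le C\sqrt N\log h.$$
By Markov's inequality, with probability at least $1-h^{-1/16}$, replacing the sum in (9) by its mean costs at most $Ch^{-1/16}\log h$, uniformly in $\nu$.

Fix $\nu$ with $\|\nu\|_1\le1$, and put $Y=\langle\nu,V_1\rangle$ and $s^2=\mathbb EY^2$. Then $\mathbb EY^4\le C$. By symmetry and Hölder's inequality,
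$$\mathbb E\,\sigma(Y)=\tfrac12\mathbb E|Y|\ge\frac{s^3}{2(\mathbb EY^4)^{1/2}}\ge cs^3.$$
After the replacement, the expression in (9) is at most $Bs-ch^{1/4}s^3\le CB^{3/2}h^{-1/8}$. So some point of $\mathcal Z$ meets the claimed bound.

**Step 2: Rounding.** With overwhelming probability, all coordinates of all $V_i$ are at most $\log^2h$ in magnitude. Given the coefficients $\lambda$ from Step 1, put each $i$ in $S$ independently with probability $\lambda_i$. By Hoeffding's inequality and a union bound over the coordinates, with probability at least $1/2$ the rounding error is at most $C\sqrt{N/h}\,\log^3h\le Ch^{-1/16}\log h$. ∎
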